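# On convergence of weak greedy algorithms with arbitrary coefficients and limited memory

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study how far the convergence conditions for the Weak Greedy Algorithm can be relaxed if its greedy step is kept but the coefficients are chosen in another way.

Let $H$ be a real Hilbert space. A dictionary is a set $\mathcal D\subset H$ of unit vectors with dense span. We write $A_1(\mathcal D)$ for the closed convex hull of $\mathcal D\cup(-\mathcal D)$ and put $\rho(f):=\sup_{g\in\mathcal D}|\langle f,g\rangle|$. Fix a weakness sequence $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$. All algorithms below start from $f_0:=f$ and at step $m$ receive an arbitrary $\varphi_m\in\mathcal D$ such that

$$|\langle f_{m-1},\varphi_m\rangle|\ge t_m\,\rho(f_{m-1}).\tag{1.1}$$

A sequence of such choices is called a realization. We say that an algorithm *converges* if $\|f_m\|\to0$ for all $H$, $\mathcal D$, $f$ and all realizations.

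The Weak Greedy Algorithm (WGA) sets $f_m:=f_{m-1}-\langle f_{m-1},\varphi_m\rangle\varphi_m$. The Weak Orthogonal Greedy Algorithm (WOGA) subtracts from $f$ its orthogonal projection onto the span of $\varphi_1,\dots,\varphi_m$. The next two theorems are due to Temlyakov [T1].

**Theorem A.** *The WGA converges if*

$$\sum_{k=1}^\infty \frac{t_k}{k}=\infty.\tag{1.2}$$

**Theorem B.** *The WOGA converges if $\sum t_k^2=\infty$. For any $\tau$ and any $f\in A_1(\mathcal D)$ its residuals satisfy $\|f_m\|\le(1+\sum_{k\le m}t_k^2)^{-1/2}$.*

Livshitz and Temlyakov [LT1] proved that for monotone $\tau$ condition (1.2) is also necessary for convergence of the WGA. A criterion for general $\tau$ was found in [T2]. Novikov [N] recently showed that it is equivalent to divergence of the series $\sum_s(2^{-s}\sum_{2^s\le k<2^{s+1}}t_k^2)^{1/2}$.

The counterexamples behind these results are tied to one formula for the coefficients. Many other formulas are in use, including perturbed, shrunken and prescribed coefficients (see [GN], [T3]). One may also correct a few earlier coefficients. The example of [LT1] does not withstand even one such correction at each step, because two consecutive elements of its "equalizer" span a whole coordinate plane. It is therefore natural to ask whether some modification of this kind closes the gap between Theorems A and B. We consider all of them at once.

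Let $\mu=\{\mu_m\}_{m=1}^\infty$ be a nondecreasing sequence of natural numbers.

**Algorithm with memory $\mu$.** Put $f_0:=f$ and $M_0:=\emptyset$. Step $m\ge1$ has three parts.

1). An arbitrary $\varphi_m\in\mathcal D$ satisfying (1.1) is received.

2). The algorithm chooses a set $M_m\subset M_{m-1}\cup\{\varphi_m\}$ with $|M_m|\le\mu_m$.

3). The algorithm chooses a residual $f_m\in f_{m-1}+\operatorname{span}M_m$.

The choices in 2) and 3) may depend in any way on $\tau,\mu,\mathcal D,f,\varphi_1,\dots,\varphi_m$. The norms $\|f_m\|$ need not decrease.

Memory $\mu_m\equiv1$ already covers every expansion $f_m=f_{m-1}-c_m\varphi_m$, whatever the rule for $c_m$. The WOGA has memory $\mu_m=m$. Note that memory counts the coefficients that may still be changed. Algorithms that rescale the whole approximant, as in [P], also have memory $m$ in this sense.

In Section 2 we prove the following criterion.

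**Theorem 1.** *Let $\tau$ be arbitrary and let $\mu$ be nondecreasing. A convergent algorithm with memory $\mu$ exists if and only if some subsequence $n_1<n_2<\dots$ satisfies one of the conditions*

$$\sum_{k=1}^\infty\frac{t_{n_k}}k=\infty;\tag{I}$$

$$\sum_{k=1}^\infty t_{n_k}^2=\infty\quad\text{and}\quad \mu_{n_k}\ge k\ \text{ for all }k.\tag{II}$$

*Moreover, there is a countable dictionary $\mathcal D$, independent of $\tau$ and $\mu$, with the following property. If no subsequence satisfies (I) or (II), then there is $f\in A_1(\mathcal D)$ for which every algorithm with memory $\mu$ has a realization with $\inf_m\|f_m\|>0$.*

Thus, if any algorithm with memory $\mu$ converges, then so does either the WGA run along a subsequence, or the WOGA run along a subsequence that fits in the memory.

**Corollary 1.1.** *Let $\tau$ be nonincreasing. Put $m_0:=0$, and let $m_k$ be the least $m>m_{k-1}$ with $\mu_m\ge k$, as long as such an $m$ exists. A convergent algorithm with memory $\mu$ exists if and only if (1.2) holds or $\sum_k t_{m_k}^2=\infty$. In particular, (1.2) is necessary for convergence of any algorithm with bounded memory.*

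For example, let $t_m=(\ln(m+2))^{-\alpha}$ with $\alpha>1$, and let $\mu_m=\lceil(\ln(m+2))^\beta\rceil$ with $\beta\ge0$. Then a convergent algorithm exists exactly when $\beta\ge2\alpha$.

The necessity in Theorem 1 comes from a quantitative estimate. Call a finite set $\{n_1<\dots<n_p\}\subset\mathbb N$ *admissible* if $\mu_{n_k}\ge k$ for all $k\le p$. Define

$$\Gamma_m:=\max_{n_1<\dots<n_p\le m}\ \sum_{k=1}^p\frac{t_{n_k}}k,\qquad K_m:=\max_{\substack{J\subset[1,m]\\ J\text{ admissible}}}\ \sum_{j\in J}t_j^2,$$

and let $\Gamma:=\sup_m\Gamma_m$ and $K:=\sup_mK_m$. The quantity $\Gamma$ is the norm of $\tau$ in a Garling sequence space (see [AAW]). For nonincreasing $\tau$ we have $\Gamma_m=\sum_{k\le m}t_k/k$. We always have $K_m\le\mu_m$.

Section 3 contains the proof of our main lower estimate.

**Theorem 2.** *For every $\varepsilon>0$ there are positive numbers $t(\varepsilon)$, $c(\varepsilon)$ and a countable dictionary $\mathcal D$ with the following property. Suppose that $K<\infty$ and that $t_k\le t(\varepsilon)$ for all $k>N$, where $N\ge0$. Then there is $f\in A_1(\mathcal D)$ for which every algorithm with memory $\mu$ has a realization with*

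$$\|f_m\|\ge c(\varepsilon)(1+N+K)^{-1/2}e^{-(1/2+\varepsilon)\Gamma_m},\qquad m=1,2,\dots$$

Neither the power of $K$ nor the constant $1/2$ in the exponential can be improved. Let $E_m(\tau,\mu)$ be the infimum, over algorithms with memory $\mu$, of the supremum of $\|f_m\|$ over all $H$, $\mathcal D$, $f\in A_1(\mathcal D)$ and all realizations of the first $m$ steps. In Section 4 we obtain two-sided bounds.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there are positive numbers $t(\varepsilon)$, $c(\varepsilon)$, $C(\varepsilon)$ such that, if $t_k\le t(\varepsilon)$ for all $k>N$, then*

$$\frac{c(\varepsilon)\,e^{-(1/2+\varepsilon)\Gamma_m}}{(1+N+K_m)^{1/2}}\le E_m(\tau,\mu)\le\min\Big\{(1+K_m)^{-1/2},\ C(\varepsilon)(1+N)^{1/2}e^{-(1/2-\varepsilon)\Gamma_m}\Big\}.$$

Two immediate consequences are worth stating.

**Corollary 1.2.** *If $\Gamma<\infty$, then $E_m(\tau,\mu)\asymp(1+K_m)^{-1/2}$, with constants depending only on $\tau$. If $\Gamma=\infty$, $t_k\to0$ and $\mu$ is bounded, then*

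$$E_m(\tau,\mu)=\exp\big(-(\tfrac12+o(1))\Gamma_m\big).$$

For constant weakness $t$, a lower estimate of order $m^{-Ct}$ for the WGA itself was proved in [LT2]. For the WGA with coefficients multiplied by $b\in(0,1]$, the rate $m^{-(2-b)t/(4+2(2-b)t)}$ was proved in [T3] (see also [ST]). The exponent is asymptotic to $t/2$ as $b,t\to0$. By Theorem 3, no algorithm with memory $\mu_m=m^{o(1)}$ improves this leading term. We make no claim of sharpness for $t$ close to $1$.

## 2. PROOF OF THEOREM 1

**Lemma 2.1.** *Some subsequence satisfies (I) if and only if $\Gamma=\infty$. Some subsequence satisfies (II) if and only if $K=\infty$.*

*Proof.* The "only if" parts are clear. For the converse parts, suppose that $n_1<\dots<n_p$ have been chosen, where $p\ge0$ and $n_0:=0$. We extend this finite sequence so that the relevant sum grows by at least $1$. Repeating the extension proves the lemma.

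If $\Gamma=\infty$, take $j_1<\dots<j_q$ with $\sum t_{j_i}/i\ge n_p+p+1$. The terms with $j_i\le n_p$ contribute at most $n_p$. Append all the other $j_i$. The new position of $j_i$ is at most $p+i\le(p+1)i$, so the sum in (I) grows by at least $1$.

If $K=\infty$, take an admissible $J$ with $\sum_Jt_j^2\ge n_p+p+1$. Delete its elements not exceeding $n_p$, and then the $p$ smallest remaining elements. Append the rest. No appended element has a later position than it had in $J$, so admissibility is preserved. The sum in (II) grows by at least $1$. ∎

Assume (I). Make a step of the WGA at the times $n_k$, and put $f_m:=f_{m-1}$ at all other times. This algorithm has memory $1$ and converges by Theorem A.

Assume (II). Put $M_m:=\{\varphi_{n_k}:n_k\le m\}$, so that $|M_m|\le\mu_m$. Make a step of the WOGA at the times $n_k$ only. This algorithm converges by Theorem B.

If no subsequence satisfies (I) or (II), then $\Gamma$ and $K$ are finite by Lemma 2.1. Finiteness of $\Gamma$ implies $t_k\to0$. Theorem 2, applied with one fixed $\varepsilon$ and a suitable $N$, gives the remaining assertions of Theorem 1. ∎

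Corollary 1.1 follows because $n_k\ge k$ for every subsequence, and $n_k\ge m_k$ for every subsequence with $\mu_{n_k}\ge k$ for all $k$.

## 3. PROOF OF THEOREM 2

As in [LT1], the residual will be turned slowly into directions that are less and less correlated with the dictionary. We do not control the coefficients, so the realization is built in response to the algorithm, in the manner of the resisting oracles of [NY]. Each element used for turning gets its own orthogonal coordinate. A new coordinate for each element is also used in lower estimates for the Pure Greedy Algorithm (see [KS]).

The main device is repetition. An element is offered again and again until it has left the memory with a coefficient in a prescribed range. The elements for which this never happens will have a small total effect.

Fix $0<\varepsilon\le1/8$. It suffices to prove the theorem with $1/2+3\varepsilon$ in the exponent. Let $S$ be a sufficiently large integer depending only on $\varepsilon$. Throughout this section, the constants $C$ and those in $O(\cdot)$ depend only on $\varepsilon$ and are independent of $S$. Put

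$$t(\varepsilon):=S^{-1/2},\qquad \sigma:=1+4\varepsilon,\qquad \Theta:=\{S^{-1/2}(1+\varepsilon)^{-i}:i=0,1,\dots\}.$$

Round every nonzero $t_m$ with $m>N$ up to the nearest point of $\Theta$. A realization for the new sequence is also one for the old sequence. The quantities $\Gamma_m$ and $K$ grow by factors of at most $1+\varepsilon$ and $(1+\varepsilon)^2$, and $\sigma(1+\varepsilon)/2\le1/2+3\varepsilon$. We may therefore assume that $t_m\in\Theta\cup\{0\}$ for $m>N$, and prove

$$\|f_m\|\ge c(\varepsilon)(1+N+K)^{-1/2}e^{-\sigma\Gamma_m/2}.\tag{3.1}$$

We begin with the geometry of the example.

**Lemma 3.1.** *There are $L>0$ and a smooth function $h$ on $\mathbb R$, supported in $[0,L]$, with $\|h\|_{L_2}=1$ and*

$$|\langle h(\cdot-\xi),h'\rangle|\le(1+\varepsilon)e^{-|\xi|},\qquad\xi\in\mathbb R.$$

*Proof.* The left side is $|\Phi'(\xi)|$, where $\Phi(\xi):=\langle h(\cdot-\xi),h\rangle$ is the autocorrelation of $h$. Let $q:=1+\varepsilon/3$, and let $h_0$ be the normalized function $e^{qx}\chi_{[0,L_0]}(x)$. Its autocorrelation is

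$$\Phi_0(\xi)=\frac{\sinh q(L_0-|\xi|)}{\sinh qL_0},\qquad|\xi|\le L_0,$$

and is zero elsewhere. This function is Lipschitz, and for large $L_0$ we have almost everywhere

$$e^{|\xi|}|\Phi_0'(\xi)|\le q\,\frac{1+e^{-(q-1)L_0}}{1-e^{-2qL_0}}\le1+\frac\varepsilon2 .$$

Take an even smooth $\psi\ge0$ with integral $1$ and support in $[-\eta,\eta]$. For $h:=h_0*\psi/\|h_0*\psi\|$ we have $\Phi=\Phi_0*\psi*\psi/\|h_0*\psi\|^2$. The preceding bound is multiplied by at most $e^{2\eta}\|h_0*\psi\|^{-2}$, which tends to $1$ as $\eta\to0$. It remains to take $\eta$ small and translate $h$. ∎

For integers $s\ge S$ put

$$v_s:=4\ln s,\qquad \ell_s:=v_{s+1}-v_s\in[2/s,4/s],\qquad p_s:=h(\cdot-v_s).$$

Let $p_s'$ be the derivative of $p_s$, so that $\langle p_s,p_s'\rangle=0$. Let $X_s:=\operatorname{span}\{p_S,\dots,p_s\}$. Denote by $\mathcal P_s$ the set of rational linear combinations $P$ of $p_S,\dots,p_s$ with $\|P-p_s\|\le s^{-5}$. By Taylor's formula,

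$$\|p_{s+1}-p_s\|\le C/s,\qquad \big\|\ell_s^{-1}(P-p_{s+1})-p_s'\big\|\le C/s,\quad P\in\mathcal P_s.\tag{3.2}$$

For $\theta\in\Theta$ and $P\in\mathcal P_s$ define

$$\gamma(s,\theta):=\max(\theta,s^{-1/2}),\qquad u(s,\theta,P):=s^{-4}\Big(\frac{P-p_{s+1}}{\ell_s}+\sigma\gamma(s,\theta)P\Big).$$

Then $\gamma(s,\theta)\le S^{-1/2}$ and $\|u(s,\theta,P)\|\le Cs^{-4}$. Let $W$ be the countable set consisting of all these vectors and of $S^{-5}p_S$. Put $|x|_W:=\sup_{u\in W}|\langle x,u\rangle|$. For large $S$ we have $|x|_W\le\|x\|$.

**Lemma 3.2.** *For all $s\ge S$ we have $|p_s|_W\le(1+2\varepsilon)s^{-4}$.*

*Proof.* By (3.2), every $u\in W$ has the form $r^{-4}(p_r'+w)$ or $r^{-4}w$. Here $r\ge S$, $\|w\|\le CS^{-1/2}$, and $w$ vanishes to the right of $v_{r+1}+L$. Lemma 3.1 gives

$$r^{-4}|\langle p_s,p_r'\rangle|\le(1+\varepsilon)e^{-v_r-|v_s-v_r|}\le(1+\varepsilon)s^{-4}.$$

If $\langle p_s,w\rangle\ne0$, then $v_s<v_{r+1}+L$, and hence $r^{-4}\le Cs^{-4}$. So the term with $w$ contributes at most $CS^{-1/2}s^{-4}$. ∎

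**The dictionary.** Let $Q\in\mathbb N$ and $\kappa:=Q^{-1/2}$. Consider the countably many pairs $(a,u)$ in which $u\in W$ and $a$ is one of the numbers $4\theta$ or $\theta/\gamma(s,\theta)$, with $\theta\in\Theta$ and $s\ge S$. Note that $0<a\le1$. To each pair attach a countably infinite family of elements

$$g=\kappa au+\beta e,\qquad\beta:=(1-\kappa^2a^2\|u\|^2)^{1/2}\ge1-CS^{-8}.\tag{3.3}$$

Each $g$ has its own vector $e$, which we call its *tag*. All the tags, together with $Q$ further vectors $z_1,\dots,z_Q$, form an orthonormal system orthogonal to $L_2(\mathbb R)$.

Let $\mathcal D_Q$ consist of all the elements (3.3), all the tags, and $z_1,\dots,z_Q$. It is a dictionary in its closed span. Let $\mathcal D$ be the union of mutually orthogonal copies of the $\mathcal D_Q$, $Q\in\mathbb N$. It depends only on $\varepsilon$.

Now fix $Q:=\lceil1+N+K\rceil$, so that $\kappa^2K\le1$. All residuals will lie in the span of $\mathcal D_Q$, so the other copies play no role. Put

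$$R_S:=\tfrac14\kappa S^{-5},\qquad f:=R_S\Big(p_S+2\kappa S^{-4}\sum_{i=1}^Qz_i\Big).$$

The value $a=1$ occurs, so $\kappa S^{-5}p_S=g-\beta e$ for some $g$ of the form (3.3). Thus $f$ is a combination of elements of $\mathcal D$ whose coefficients have absolute sum at most $\frac12+\frac12S^{-9}$. In particular $f\in A_1(\mathcal D)$.

Next we prepare the counting estimates through which the memory enters. For $\theta\in\Theta$ let $\nu(\theta)$ be the largest size of an admissible subset of $\{m:t_m=\theta\}$. Clearly $\nu(\theta)\theta^2\le K$. An index $m$ with $t_m\in\Theta$ is called *regular* if $\mu_m\le\nu(t_m)$, and *exceptional* otherwise.

A finite set $J\subset\{m:t_m\in\Theta\}$ is called *thin* if each of the sets $J_\theta:=\{j\in J:t_j=\theta\}$ becomes admissible after deleting at most one element.

**Lemma 3.3.** *Every finite set of exceptional indices is thin. If $J$ is thin, then $\sum_{j\in J}t_j^2\le CK$. If in addition $m$ is regular and $J\subset[1,m)$, then $t_m\sum_{j\in J}t_j\le CK$.*

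*Proof.* Any set of at most $\nu(\theta)+1$ exceptional indices with $t_j=\theta$ is admissible. Hence there are at most $\nu(\theta)$ such indices, and they form an admissible set. This proves the first statement.

A finite set $I$ is admissible if and only if $|I\cap[1,m]|\le\mu_m$ for all $m$. Admissible sets have the exchange property of a matroid. Indeed, let $I$ and $I'$ be admissible with $|I|<|I'|$, and let $i:=\max(I'\setminus I)$. For $m\ge i$,

$$|I\cap[1,m]|\le|I|-|I'\cap(m,\infty)|<|I'\cap[1,m]|\le\mu_m,$$

so $I\cup\{i\}$ is admissible.

Write $\Theta=\{\theta_0>\theta_1>\dots\}$. Choose $I_0\subset I_1\subset\dots$ so that $I_i$ is an admissible subset of $\{m:t_m\ge\theta_i\}$, maximal under inclusion. This is possible because such subsets have at most $K\theta_i^{-2}$ elements. By the exchange property, $|I_i|\ge\nu(\theta_i)$. Therefore, for every $n$,

$$\sum_{i\le n}\theta_i^2\nu(\theta_i)\le\sum_{i\le n}\theta_i^2|I_i|\le\sum_{m\in I_n}\ \sum_{\theta_i\le t_m}\theta_i^2\le C\sum_{m\in I_n}t_m^2\le CK.$$

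If $J_\theta\ne\emptyset$, then $\nu(\theta)\ge1$, and so $|J_\theta|\le2\nu(\theta)$. This gives the second statement.

In the third statement, the terms with $t_j\ge t_m$ are covered by the second. Since $|J_\theta|\le2\mu_m$, the other terms contribute at most

$$2\mu_mt_m\sum_{\theta\in\Theta,\ \theta<t_m}\theta\le C\mu_mt_m^2\le C\nu(t_m)t_m^2\le CK.\qquad∎$$

**The realization.** Fix an algorithm with memory $\mu$. At certain steps $j$ we select a previously unused element of the form (3.3), which we write as

$$\varphi_j=\kappa a_ju_j+\beta_je_j.$$

We then call this element, and the index $j$, *open*. Later it may be declared *closed*. This is done only when the element is outside the memory, and a closed element is never selected again. The vectors $z_i$ and the tags of closed elements are called *free*. No other tags are ever selected.

At any moment, the residual equals $f-\sum_j\lambda_j\varphi_j$ minus a combination of free vectors. The sum runs over the open and closed indices, and $\lambda_j$ is the total coefficient given to $\varphi_j$ so far. For closed $j$ it never changes again. The $L_2(\mathbb R)$-component of the residual is

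$$x=y-\kappa\sum_{j\text{ open}}\lambda_ja_ju_j,\qquad\text{where}\quad y:=R_Sp_S-\kappa\sum_{j\text{ closed}}\lambda_ja_ju_j.\tag{3.4}$$

The process is divided into stages $s=S,S+1,\dots$, and a stage may last forever. During stage $s$ we keep fixed a number $R=R_s>0$, a vector $P\in\mathcal P_s$, and a vector $F\in X_s$ with $\|F\|\le Rs^{-6}$. We maintain a representation

$$y=AP+Bp_{s+1}+F,\qquad A>0,\quad B\ge0,\quad0\le R-A-B\le\ell_sB.\tag{3.5}$$

Each stage starts with $A=R$ and $B=0$. For $s=S$ we take $P=p_S$ and $F=0$. Relations (3.5) and (3.2) and Lemma 3.2 imply

$$\|y-Rp_s\|\le CR/s,\qquad|y|_W\le(1+2\varepsilon+2/S)Rs^{-4}.\tag{3.6}$$

At step $m$ we use the first of the following rules that applies.

**(a)** If some free or open element satisfies (1.1), select it.

**(b)** If $m$ is exceptional, choose $u_m\in W$ with $|\langle x,u_m\rangle|\ge|x|_W/2$ and put $a_m:=4t_m$. Select an unused element attached to $(a_m,u_m)$. It stays open forever and belongs to no stage.

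**(c)** If $m$ is regular, put

$$\gamma_m:=\gamma(s,t_m),\qquad a_m:=t_m/\gamma_m,\qquad u_m:=u(s,t_m,P).$$

Select an unused element attached to $(a_m,u_m)$, and assign $m$ to the current stage $s$. Then close every open index $j<m$ of stage $s$ for which $t_j=t_m$ and $\varphi_j\notin M_{m-1}$. The stage data are updated as described in Lemma 3.5 below.

Rule (a) always applies when $t_m=0$. By induction it also applies when $m\le N$. Indeed, in that case only vectors $z_i$ have been selected before, and at least one $z_i$ is untouched. Its coefficient $2\kappa S^{-4}R_S$ is at least $\kappa|R_Sp_S|_W$ by Lemma 3.2, so $\rho(f_{m-1})$ is attained at a free vector. Thus one of the three rules always applies.

*At any moment, the open indices of any one stage form a thin set.* To see this, let $j_1<\dots<j_n$ be those with a given value $t_j=\theta$. The indices $j_1,\dots,j_{l-1}$ were not closed at step $j_l$, so the corresponding distinct elements were all in $M_{j_l-1}$. Hence $l-1\le\mu_{j_l}$, and $\{j_2,\dots,j_n\}$ is admissible.

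For an index $j$ of stage $r$ we have $a_j\le r^{1/2}t_j$ and $\|u_j\|\le Cr^{-4}$. For exceptional $j$ we have $a_j=4t_j$ and $\|u_j\|\le CS^{-4}$. Apply Lemma 3.3 to each stage and to the exceptional indices, and use $\sum_{r\ge S}r^{-3}\le CS^{-2}$. We obtain

$$\kappa^2\sum_{j\text{ open}}a_j^2\|u_j\|^2\le CS^{-2}\tag{3.7}$$

at any moment, and

$$\kappa^2\sum_{j\text{ open}}a_j(a_j+t_m)\|u_j\|\le CS^{-2}\tag{3.8}$$

just before a step with regular index $m$.

The next two lemmas show, by induction on $m$, that the rules produce a realization and preserve (3.5).

**Lemma 3.4.** *Suppose that (3.5) holds before step $m$ and that rule (a) does not apply. Then the element selected by (b) or (c) satisfies (1.1). Every index $j$ closed at this step satisfies*

$$0<\lambda_j\le5t_j\kappa Rs^{-4}.\tag{3.9}$$

*Proof.* All quantities refer to the moment before step $m$. Write $\rho:=\rho(f_{m-1})$. Every free or open element has inner product with $f_{m-1}$ of modulus less than $t_m\rho$. For open $j$ this means

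$$\big|\kappa a_j\langle x,u_j\rangle-\beta_j^2\lambda_j\big|<t_m\rho.\tag{3.10}$$

For the other elements of $\mathcal D_Q$, the modulus of the inner product is bounded as follows.

- An unused element (3.3) gives at most $\kappa|x|_W$, and its tag gives $0$.
- A closed element gives at most $\kappa|x|_W+t_m\rho$, since its tag is free.
- The tag of an open element gives $\beta_j|\lambda_j|\le(\kappa|x|_W+t_m\rho)/\beta_j$, by (3.10).

Taking the supremum and using $t_m\le S^{-1/2}$, we get

$$\rho\le(1+CS^{-1/2})\kappa|x|_W\le2\kappa|x|_W.\tag{3.11}$$

In case (b) it follows that $|\langle f_{m-1},\varphi_m\rangle|\ge2t_m\kappa|x|_W\ge t_m\rho$, as required.

Consider case (c). By (3.10) and (3.11), $|\lambda_j|\le4\kappa|x|_W(a_j+t_m)$ for open $j$. Then (3.4) and (3.8) give

$$|x-y|_W\le\|x-y\|\le CS^{-2}|x|_W.$$

Hence $|x|_W\le(1+CS^{-2})|y|_W$. Together with (3.6) and (3.11), this yields

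$$\rho\le(1+3\varepsilon)\kappa Rs^{-4},\qquad\|x-Rp_s\|\le CR/s.$$

Using (3.2), $\langle p_s,p_s'\rangle=0$ and $\gamma_m\ge s^{-1/2}$, we find

$$s^4\langle x,u_m\rangle=\sigma\gamma_mR+O(R/s)=\gamma_mR\big(\sigma+O(S^{-1/2})\big).$$

Since $\sigma=1+4\varepsilon$ and $a_m\gamma_m=t_m$, we conclude that

$$t_m\rho\le\kappa a_m\langle x,u_m\rangle\le2t_m\kappa Rs^{-4}.\tag{3.12}$$

The middle term equals $\langle f_{m-1},\varphi_m\rangle$, so (1.1) holds.

If $j$ is closed at this step, then $t_j=t_m$ and $(a_j,u_j)=(a_m,u_m)$. Thus (3.10) and (3.12) give $0<\beta_j^2\lambda_j\le4t_j\kappa Rs^{-4}$, which implies (3.9). ∎

**Lemma 3.5.** *After a step of type (c), relation (3.5) can be restored, either in stage $s$ or by starting stage $s+1$. Suppose that stage $s$ is completed, and let $Z_s$ be the set of its closed indices. Then there are numbers $d_j$, $j\in Z_s$, such that*

$$0<d_j\le10s^{-8},\qquad\sum_{j\in Z_s}d_j=\ell_s,\qquad\ln\frac{R_s}{R_{s+1}}\le\sigma\sum_{j\in Z_s}t_jd_j+\sigma s^{-1/2}\ell_s.\tag{3.13}$$

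*Proof.* Closing $j$ subtracts $\kappa\lambda_ja_ju_j$ from $y$. Put $b_j:=\kappa\lambda_ja_js^{-4}/\ell_s>0$. The representation of $y$ in (3.5) is preserved if we increase $B$ by $b_j$ and decrease $A$ by $(1+\sigma\gamma_j\ell_s)b_j$. Thus, with sums over the closed indices of the stage,

$$B=\sum b_j,\qquad R-A-B=\sigma\ell_s\sum\gamma_jb_j\in[0,\ell_sB].\tag{3.14}$$

If $A>0$ after all the closings of the step, then (3.5) holds and the stage continues.

Otherwise we declare the stage completed. By (3.9), $b_j\le C\kappa^2t_j^2Rs^{-13/2}$. The indices closed at one step form a thin set, so by Lemma 3.3 the number $A$ has decreased at this step by at most $CRs^{-13/2}$. Hence

$$-CRs^{-13/2}\le A\le0.$$

By (3.14), $B\ge R/(1+\ell_s)\ge R/2$. Put $R_{s+1}:=B$. The vector $y/B$ lies in $X_{s+1}$, and

$$\|y/B-p_{s+1}\|=\|AP+F\|/B\le Cs^{-6}.$$

For large $S$ we can therefore choose $\widetilde P\in\mathcal P_{s+1}$ with $\|y/B-\widetilde P\|\le(s+1)^{-6}$. Stage $s+1$ starts with the data $R_{s+1}$, $\widetilde P$ and $\widetilde F:=y-R_{s+1}\widetilde P$.

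Finally, put $d_j:=\ell_sb_j/R_{s+1}$. The first two relations in (3.13) follow from (3.9), (3.14) and $R_{s+1}\ge R/2$. Since $A\le0$,

$$\ln\frac{R_s}{R_{s+1}}\le\frac{R-B}B\le\frac{R-A-B}{B}=\sigma\sum_{j\in Z_s}\gamma_jd_j.$$

The third relation follows from $\gamma_j\le t_j+s^{-1/2}$. ∎

One more lemma connects the loss in (3.13) with $\Gamma_m$.

**Lemma 3.6.** *Let $j_1<\dots<j_n\le m$ and $0=V_0<V_1<\dots<V_n$. If $e^{2V_i}-e^{2V_{i-1}}\le1$ for all $i$, then*

$$\sum_{i=1}^n t_{j_i}(V_i-V_{i-1})\le\Gamma_m/2.$$

*Proof.* Let $T(\xi):=t_{j_i}$ on $[e^{2V_{i-1}},e^{2V_i})$, and let $T(\xi):=0$ for $\xi\ge e^{2V_n}$. For $\eta\in[0,1)$, each of these intervals contains at most one of the points $k+\eta$, $k\in\mathbb N$. Hence $\sum_kT(k+\eta)/k\le\Gamma_m$. The sum to be estimated equals

$$\frac12\int_1^\infty\frac{T(\xi)}\xi\,d\xi\le\frac12\int_0^1\sum_{k=1}^\infty\frac{T(k+\eta)}k\,d\eta\le\frac{\Gamma_m}2.\qquad∎$$

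We can now prove (3.1). Let $s$ be the current stage after step $m$. List the indices of $Z_S\cup\dots\cup Z_{s-1}$ in increasing order, and let $V_i$ be the partial sums of the corresponding numbers $d_j$. The stages appear in this list in their natural order. So for an index of stage $r$ we have $V_i\le v_{r+1}-v_S$, and

$$e^{2V_i}-e^{2V_{i-1}}\le20r^{-8}\Big(\frac{r+1}S\Big)^8\le1.$$

Summing (3.13) over the completed stages and applying Lemma 3.6, we obtain

$$\ln\frac{R_S}{R_s}\le\frac{\sigma\Gamma_m}2+4\sigma\sum_{r\ge S}r^{-3/2}\le\frac{\sigma\Gamma_m}2+1.\tag{3.15}$$

The coordinate of $f_m$ along the tag of an open element is $-\beta_j\lambda_j$. Thus

$$\|x\|^2+\sum_{j\text{ open}}\beta_j^2\lambda_j^2\le\|f_m\|^2.$$

By (3.4), (3.7) and the Cauchy–Schwarz inequality, $\|y\|\le2\|f_m\|$, whatever values the algorithm has given to the open coefficients. By (3.6), $\|y\|\ge R_s/2$. Therefore (3.15) gives

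$$\|f_m\|\ge\frac{R_s}4\ge\frac{S^{-5}}{16e}\,Q^{-1/2}e^{-\sigma\Gamma_m/2}.$$

Since $Q\le2(1+N+K)$, this proves (3.1) and Theorem 2. ∎

**Remark 3.1.** Our choice of $\varphi_m$ uses only the first $m-1$ steps. The estimate of Theorem 2 therefore holds for randomized algorithms as well, for every outcome of their random choices.

## 4. PROOF OF THEOREM 3

Fix $m$. For the lower estimate, replace $t_k$ by $0$ for $k>m$. This does not affect the first $m$ steps or $\Gamma_m$, and for the new sequence $K=K_m$. Now apply Theorem 2.

For the first upper estimate, run the WOGA along an admissible set at which $K_m$ is attained. Theorem B gives $\|f_m\|\le(1+K_m)^{-1/2}$.

For the second upper estimate we use prescribed coefficients, following the approach of [T3]. We may assume that $t(\varepsilon)\le\varepsilon$. Let $\Gamma_m$ be attained at $n_1<\dots<n_p$, and put $\alpha:=1/2-\varepsilon$. Consider the algorithm with memory $1$ given by $f_n:=f_{n-1}-c_n\varphi_n$, where

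$$c_{n_k}:=k^{\alpha-1}\operatorname{sign}\langle f_{n_k-1},\varphi_{n_k}\rangle,\qquad k=1,\dots,p,$$

and $c_n:=0$ for all other $n$.

Let $f\in A_1(\mathcal D)$. Since $\alpha<1/2$, we have $1+\sum_{i<k}i^{\alpha-1}\le k^\alpha/\alpha$. Thus $\alpha k^{-\alpha}f_{n_k-1}\in A_1(\mathcal D)$, and so

$$\rho(f_{n_k-1})\ge\alpha k^{-\alpha}\|f_{n_k-1}\|^2.$$

Put $w_0:=\|f\|^2\le1$ and $w_k:=\|f_{n_k}\|^2$. Then (1.1) gives

$$w_k\le w_{k-1}\Big(1-\frac{2\alpha t_{n_k}}k\Big)+k^{2\alpha-2}.$$

With $T_k:=\sum_{i\le k}t_{n_i}/i$, iteration yields

$$\|f_m\|^2=w_p\le e^{-2\alpha\Gamma_m}\Big(1+\sum_{k=1}^pk^{-1-2\varepsilon}e^{2\alpha T_k}\Big).$$

For $i>N$ we have $n_i>N$, and hence $t_{n_i}\le\varepsilon$. Therefore $T_k\le2+\ln(1+N)+\varepsilon\ln k$, and the expression in parentheses is at most

$$1+e^2(1+N)\sum_{k=1}^\infty k^{-1-\varepsilon}.$$

This proves the second upper estimate and Theorem 3. ∎

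**Remark 4.1.** For general $\tau$, the algorithms of this section depend on $m$. For nonincreasing $\tau$, the subsequences $n_k=m_k$ and $n_k=k$, respectively, serve for all $m$ at once.
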